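# Repeated Decision-Point Improvement Is Exponentially Slow for Every Planner That Keeps Pace with Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision Points RL (DPRL) improves a behavior policy by discarding actions with negative advantage and then planning with those that remain. We ask how many deployments are needed if each output becomes the next behavior policy, and whether a better planner would reduce this number. We construct an MDP with $15n+1$ states and two actions on which $2^n$ deployments recover at most a $2^{-n}$ fraction of the optimal value. The bound holds for *every* sequence of deterministic policies that respects the advantage filter and gives each state a fixed fraction of its greedy one-step gain. It therefore covers planners with full knowledge of the MDP and unlimited memory and computation. Earlier exponential bounds treat particular update rules, or rules with restricted information. If either requirement is dropped, linearly many deployments suffice.

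## 1 Introduction

Safe policy improvement is meant to be incremental: a policy is revised, put into practice, and revised again. DPRL (Sharma et al., 2024) is designed for one such revision. It keeps the well-observed actions that are advantageous under the behavior policy, and calls the states that have such an action *decision points*. Its continuous version then acts greedily. Its discrete version plans over the retained actions, and its authors propose extending this planning to the continuous case.

Does that planning pay off over repeated deployments? Known slow examples for greedy policy iteration do not decide this, because a planner may avoid the traps that catch the greedy rule. A planner could even choose today's policy so as to obtain a better filter tomorrow.

We show that, in the worst case, no such planner helps as long as it keeps pace with the greedy update at every decision point. Our key idea is a binary counter that takes the same number of deployments for each increment, whatever the planner chooses.

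We contribute three things. (i) We identify two conditions, *filter* and *progress*, that both versions of DPRL satisfy with exact estimates. (ii) We prove that every sequence satisfying them can be exponentially long, even if progress is required only up to an arbitrarily small factor. (iii) We determine the worst-case number of deployments up to constants in its logarithm, and record two small changes to DPRL that make it linear.

## 2 Related Work

**Safe Policy Improvement.** Laroche et al. (2019) and Sharma et al. (2024) bound the loss from a single revision. Huang et al. (2022) count the deployments needed for exploration. Our obstruction remains when there is nothing left to explore.

**Lower Bounds for Particular Rules.** Fearnley (2010) proved that Howard's greedy policy iteration can take exponential time, and Hollanders et al. (2012) treated discounting. Zhong and Ye (2026) obtained an exponential bound on deterministic two-action MDPs. Choosing the best policy inside the filter is Schewe's (2008) globally optimizing rule. Friedmann (2011) proved it exponential on two-player games, and Schurr and Szabó (2005) did so for the corresponding BottomTop rule on abstract cubes. Our theorem covers both rules, and everything else satisfying our two conditions, on one MDP.

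**Lower Bounds for Classes of Rules.** Disser and Mosis (2023) handle combinations of three classical single-switch rules. Disser et al. (2025) prove a $2^{\Omega(\sqrt N)}$ bound, for input size $N$, against deterministic memoryless single-switch rules that see only certain rankings. We restrict how much an update must achieve and leave its information unrestricted.

**Origin of the Gadgets.** Counting with cycles that are held open by a "deceleration lane" is due to Friedmann (2011), who also used three-state cycles against Schewe's rule. Cycles with a small escape probability appear in Fearnley (2010). We borrow these ideas. What is new is a counter, including its reset, that works against all admissible choices at once.

## 3 Background

We consider finite MDPs with rewards in $[0,1]$, discount $\gamma$, and horizon $H=1/(1-\gamma)$. Policies are deterministic and stationary. We write $A^\pi=Q^\pi-V^\pi$ for the advantage, $\rho(\pi)$ for the value of the start state, and $\pi^*$ for a policy that is optimal at every state, with value $V^*$.

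To remove statistical error from the question, we assume that all estimates are exact and all actions pass DPRL's count threshold.

**Definition.** Let $\alpha\in(0,1]$. An update $\pi\to\pi'$ is *$\alpha$-admissible* if, at every state $s$,

$$A^\pi(s,\pi'(s))\ge0 \qquad\text{(filter)},\tag{1}$$

$$V^{\pi'}(s)-V^\pi(s)\ge\alpha\max_aA^\pi(s,a)\qquad\text{(progress)}.\tag{2}$$

A sequence is $\alpha$-admissible if all its updates are.

Both conditions can be read from the standard identity

$$V^{\pi'}-V^\pi=\sum_{k\ge0}(\gamma P_{\pi'})^kA^\pi(\cdot,\pi'(\cdot)).\tag{3}$$

Condition (1) holds exactly when adopting any subset of the recommended changes harms no state. Condition (2) asks each state to gain at least an $\alpha$ fraction of what its best one-time deviation would gain. It does not require that state to change its own action.

By (3), the greedy update is 1-admissible. Discrete DPRL starts from the greedy policy and runs policy iteration inside the filter, which only raises values. Its update is therefore 1-admissible too, after any number of sweeps.

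## 4 Challenges with Prior Algorithms

**Illustrative Example.** Consider a ring of states, each of which can *exit* or *stay* in the ring. Staying pays a tiny bonus, which accumulates to a large prize only if every state stays. A slow example must keep the planner from closing the ring.

With two states, one can let the two exit values overtake each other in turn. This defeats the greedy rule, but a far-sighted planner escapes. It first makes the state with the lower exit stay. Staying is then slightly advantageous at the other state, and the next deployment closes the ring.

With three states, let staying lead from the best exit to the second best, and from the second best to the worst. Suppose the latter two states exit. The filter forbids the second state to stay. Progress forces the first to exit, provided the second exit value is nearly constant. If the worst exit now becomes the best, the situation repeats.

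**Resets.** A counter must also reset its lower bits, which raises many values by a large amount. States then satisfy (2) without switching, and the planner may escape. The construction must keep the three exits rotating, with gaps that dominate this rise, throughout every reset.

## 5 Method

We first define an undiscounted process that terminates. Lemma 4 converts it to a discounted MDP. Fix $n\ge1$ and $\alpha\in(0,1]$, and put

$$\varepsilon=\frac{\alpha^2}{10^4},\qquad \tau_d=(5/\alpha)^d,\qquad \tau=\tau_{3n+9},\qquad M_i=n^2\tau\,\varepsilon^{-2i-1},$$

$$w_m=\frac{\varepsilon}{m^2},\qquad \theta=\frac1{100n^2M_n},\qquad \eta_i=\frac{\theta M_0}{100M_i}.$$

**States.** Level $0$, the *lane*, consists of *relays* $f_{0,1},\dots,f_{0,3n}$. Each level $i=1,\dots,n$ has relays $f_{i,1},\dots,f_{i,9}$ and a *ring* $c_{i,1},c_{i,2},c_{i,3}$. Ring indices and congruences are taken modulo 3.

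**Actions.** We specify each action by its $Q$-value as an affine function of $V$. The constant term is the reward, the coefficients are the transition probabilities, and the remaining probability terminates. Define the early and late *ports* of level $i$ by

$$E_i=\sum_{k>i}w_{k-i}V(f_{k,2}),\qquad L_i=\sum_{k>i}w_{k-i}V(f_{k,9}).$$

With $(u_1,\dots,u_9)=(1,2,3,3,3,3,3,2,1)$ and $j\in\{1,2,3\}$, define

$$x_{i,j}=\frac j3M_0+\sum_{\substack{d\le3i\\ d\equiv j}}V(f_{0,d})+n\sum_{k=1}^{i-1}\sum_{\substack{d\le9\\ d\equiv j}}u_dV(f_{k,d}).$$

The weights $u_d$ sum to 7 in each residue class.

| State | Action | $Q$-value |
|---|---|---|
| $f_{i,d}$ | rest | $E_i+\tau_d$ |
| $f_{i,d}$ | follow | $V(f_{i,d-1})$ |
| $c_{i,j}$ | exit | $X_{i,j}:=E_i+\theta x_{i,j}$ |
| $c_{i,j}$ | stay | $(1-\eta_i)V(c_{i,j-1})+\eta_i(L_i+M_i)$ |

Here $V(f_{i,0})$ means $V(c_{i,3})$ for $i\ge1$, and $L_0+M_0$ for $i=0$. The start state is $c_{n,3}$. Under the initial policy $\pi_0$, every relay rests and every ring state exits.

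## 6 Analysis

**Theorem 1.** There is an absolute constant $C$ with the following property. For every $n\ge1$ and $\alpha\in(0,1]$, there are an MDP with $15n+1$ states, two actions, rewards in $[0,1]$ and $H\le(2/\alpha)^{Cn}$, and a policy $\pi_0$, such that every $\alpha$-admissible sequence starting at $\pi_0$ satisfies

$$\rho(\pi_t)\le1\quad\text{for all }t\le2^n,\qquad\text{while}\qquad\rho(\pi^*)\ge2^n.$$

**Proof sketch.** Level $i$ stores the $i$th bit of a counter. The lane's relays switch to *follow* one at a time, which rotates the exits of every open ring. Ring $i$ reads only the first $3i$ lane relays, so the lowest open ring is the first to stop rotating and close.

Its nine relays then switch in turn. The second raises the early ports below it, which resets the lower levels. The ninth raises their late ports, which lets them run again. Meanwhile, these nine relays rotate the exits of the higher rings with gaps large enough to dominate the reset. The full proof is in Appendix A.

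**Discussion.** The theorem bounds the *shortest* admissible sequence, so it includes randomized planners and planners that optimize over all future deployments. There are finitely many pairs of policies, and each inadmissible pair violates (1) or (2) strictly. The conclusion therefore survives sufficiently small additive errors in both conditions, with a tolerance that depends on the MDP.

The exponential horizon is necessary, as the next result shows. Let $D_\alpha(S,H)$ be the worst-case length of a shortest $\alpha$-admissible sequence that reduces $\|V^*-V^{\pi_t}\|_\infty$ to a quarter of its initial value. The worst case is over initial policies and two-action MDPs with $S$ states and horizon $H$.

**Corollary 2.** For fixed $\alpha$ and sufficiently large $S$ and $H$,

$$\log D_\alpha(S,H)=\Theta_\alpha\big(\min\{S,\log H\}\big).$$

**Comparison to baselines.** Neither condition is costly alone. The following observations are elementary. Part (a) is the MDP version of an observation of Vöge (see Friedmann, 2011, Lemma 4.3), and part (b) is ordinary column generation.

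**Proposition 3.** On any MDP with $S$ states, each of the following schemes reaches an optimal policy within $S$ deployments and never lowers a state's value.

- **(a) Plan, then filter.** Fix $\pi^*$. Switch state $s$ to $\pi^*(s)$ whenever $A^{\pi_t}(s,\pi^*(s))\ge0$, and change nothing else. This satisfies (1).
- **(b) Keep old approvals.** Plan optimally over all state-action pairs that had nonnegative advantage under at least one of $\pi_0,\dots,\pi_t$. This satisfies (2) with $\alpha=1$.

Thus exchanging DPRL's two steps, or retaining its earlier filters, removes the exponential slowdown. Replacing its planner by one that dominates the greedy update cannot.

## 7 Limitations and Discussion

The result concerns deterministic policies and exact, or sufficiently accurate, advantages. It is a worst-case statement about speed and does not conflict with the safety of any single revision. Progress at every state is essential: scheme (a) is fast because it may leave a decision point with no gain. We have not optimized the constant 15, and we report no experiments.

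## 8 Conclusion and Future Work

Requiring that changes be safe under partial adoption, and that every decision point share in each improvement, can force exponentially many deployments. Either requirement alone allows linearly many. It remains open whether the lower bound extends to stochastic policies, or to planners that may postpone a state's gain for a bounded number of deployments.

## Appendix A: Proofs

We use the following bounds throughout:

$$\sum_{m\ge1}w_m\le2\varepsilon,\qquad \sum_{k=1}^{m-1}w_kw_{m-k}\le16\varepsilon w_m,\qquad n^2\tau=\varepsilon M_0.\tag{4}$$

For the second, in each product the factor with the larger index is at most $4w_m$. Also, the coefficients of $V$ in $x_{i,j}$ sum to at most $8n^2$.

### A.1 Discounting

The next lemma uses the Hoffman–Veinott rescaling (Veinott, 1969). Put $K=2/\eta_n$.

**Lemma 4.** Every policy in Section 5 terminates in finite expected time. For any $\gamma\in[1-\frac1{2K},1)$, there is a $\gamma$-discounted MDP with one extra absorbing state, rewards in $[0,1]$, and the same admissible updates. Its values are at most $V/M_0$, with equality at ring states.

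**Proof.** Set $\phi(c_{i,j})=K$ and $\phi(f_{i,d})=K+d$, so that $K\le\phi\le2K$. Every action satisfies

$$1+\sum_{s'}P(s'|s,a)\phi(s')\le\phi(s).$$

Indeed, *rest*, *exit*, and *follow* at $f_{0,1}$ have total transition probability at most $1/4$. The other *follow* actions give equality. For *stay*, the left side is at most $1+K-\eta_iK(1-4\varepsilon)\le K$. This proves termination.

Now define

$$P'(s'|s,a)=\frac{P(s'|s,a)\phi(s')}{\gamma\phi(s)},\qquad r'(s,a)=\frac{K\,r(s,a)}{M_0\phi(s)}.$$

The rows of $P'$ sum to at most 1. Send the remaining probability to an absorbing state with zero reward. All original rewards lie in $[0,M_0]$, so $r'\in[0,1]$. The Bellman equations show that $V$ and $Q$ at state $s$ are multiplied by $K/(M_0\phi(s))$. This preserves (1) and (2). ∎

We work with the undiscounted process from now on.

### A.2 Values under a fixed policy

A ring is *closed* if all three of its states stay, and *open* otherwise. A level is *off* if all its relays rest. A level $i\ge1$ is *on* if its ring is closed and all its relays follow. Level $i$ is *balanced* if $E_i\le L_i\le E_i+\tau$. Put $\beta=\theta M_0/50$.

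**Lemma 5.** Under every policy:

(a) $0\le V\le2M_n$ and $E_i\le X_{i,j}\le E_i+1/5$.

(b) The states of a closed ring have value $L_i+M_i$. Those of an open ring have values within 1 of $E_i$. Every value at level $i$ is at most $\max\{E_i+\tau,L_i+M_i\}$.

(c) If level $i$ is balanced and its ring is open, then $|Q(c_{i,j},\text{stay})-V(c_{i,j-1})|\le\beta$.

(d) If every level above $i$ is on or off, then level $i$ is balanced, and its ports depend only on which of those levels are on.

(e) Suppose every relay appearing in $x_{i,1},x_{i,2},x_{i,3}$ either rests or has value $L_k+M_k$ at a balanced level $k$. Then

$$x_{i,j}=C_i+\frac j3M_0+M_0\!\!\sum_{\substack{d\le3i,\ d\equiv j\\ f_{0,d}\text{ follows}}}\!\!1\;+\;n\sum_{k=1}^{i-1}M_k\!\!\sum_{\substack{d\equiv j\\ f_{k,d}\text{ follows}}}\!\!u_d\;+\;e_j,$$

where $C_i$ does not depend on $j$ and $0\le e_j\le8\varepsilon M_0$.

**Proof.** (a) Substituting the constant function $2M_n$ into any row of the table gives at most $2M_n$. Monotonicity and termination give $V\le2M_n$. Hence $\theta x_{i,j}\le17\theta n^2M_n<1/5$.

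(b) The closed-ring equations have the constant solution $L_i+M_i$. In an open ring, an exit is at most two *stay* steps away, and each such step changes the value by at most $2\eta_iM_n\le10^{-3}$. Ring values are convex combinations of exit values and $L_i+M_i$. A following relay inherits the value of a resting relay, of a ring state, or $L_0+M_0$.

(c) The difference is $\eta_i|L_i+M_i-V(c_{i,j-1})|\le2\eta_iM_i=\beta$.

(d) Relay values are $L_k+M_k$ at an on level and $E_k+\tau_d$ at an off level. Downward induction determines the ports, and

$$L_i-E_i=\sum_{k>i,\ k\text{ off}}w_{k-i}(\tau_9-\tau_2)\in[0,\tau].$$

(e) Each relay value exceeds $E_k$ (if it rests) or $E_k+M_k$ (if it follows) by an amount in $[0,\tau]$. The total coefficient of each $E_k$ is the same for all $j$. The total error is at most $8n^2\tau=8\varepsilon M_0$. ∎

### A.3 Forced updates

Fix an $\alpha$-admissible sequence, and write a time argument for quantities under $\pi_t$. By (2), values never decrease. We use two rules.

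- **Hold.** If a state's current action is strictly better than its other action, it is kept, by (1).
- **Force.** If the other action is strictly better, the state must switch unless keeping its action satisfies (2). In particular, it switches if the $Q$-value of its current action is the same at times $t$ and $t+1$.

**Lemma 6 (Relays).**

(a) An off level with an open ring is off at the next time.

(b) Suppose level $i$ is balanced, and either $i=0$ or its ring is closed. Suppose exactly its first $r$ relays follow. At the next time, the ring (if any) is closed, the first $r$ relays follow, and the relays beyond $r+1$ rest. Relay $r+1$, if it exists, follows provided $E_i$ is unchanged. In particular, a balanced on level remains on.

**Proof.** In (a), following is worth at most $E_i+\tau_{d-1}<E_i+\tau_d$, by Lemma 5(b) and $\tau_0=1$. Apply Hold.

In (b), $L_i+M_i>E_i+\tau$. So staying is strictly better in the ring, and following is strictly better at the first $r+1$ relays. Resting is strictly better at later relays, since their predecessors rest. Apply Hold and Force. ∎

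**Lemma 7 (Rings).** Suppose level $i$ is balanced at time $t$, its ports are unchanged at time $t+1$, and $c_{i,t-1}$ and $c_{i,t-2}$ exit at time $t$. Suppose also that

$$g:=x_{i,t}(t)-x_{i,t-1}(t)\ge M_0/4,\tag{R1}$$

$$x_{i,t-1}(t)-x_{i,t-2}(t)\ge M_0/4,\tag{R2}$$

$$x_{i,t-1}(t+1)-x_{i,t-1}(t)<\alpha g/2.\tag{R3}$$

Then $c_{i,t}$ and $c_{i,t-1}$ exit at time $t+1$.

**Proof.** By Lemma 5(c) and (R2), exiting is strictly better at $c_{i,t-1}$, so it is held. At $c_{i,t}$, exiting is better by at least $\theta g-\beta\ge\theta g/2$. If this state already exits, it is held. If it stayed at both times, its gain would be

$$(1-\eta_i)\,\theta\,[x_{i,t-1}(t+1)-x_{i,t-1}(t)]<\alpha\theta g/2,$$

contradicting (2). ∎

### A.4 One increment of the counter

Let $z=\sum_{i=1}^nz_i2^{i-1}$ with $z_i\in\{0,1\}$. A policy *represents* $z$ if:

- the lane is off;
- level $i$ is on whenever $z_i=1$;
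- level $i$ is off, and $c_{i,1}$ and $c_{i,2}$ exit, whenever $z_i=0$.

**Lemma 8.** Suppose the policy at time 0 represents $z<2^n-1$. Let $h$ be the least index with $z_h=0$, and put $T=3h+3$. Then the policy at time $T+9$ represents $z+1$. Ring $h$ is open before time $T$, and every ring $i>h$ with $z_i=0$ is open throughout.

**Proof.** We prove the following statement by induction for $0\le t\le T+9$:

$$I(t):\quad c_{i,t-1}\text{ and }c_{i,t-2}\text{ exit at time }t,\text{ for every }i>h\text{ with }z_i=0.$$

Statement $I(0)$ holds. Assume that it holds at all times before some $t^\circ\le T+9$. By Lemmas 5(d) and 6, every level above $h$ keeps its on or off status through time $t^\circ$. Thus the ports of levels $i\ge h$ are constant and balanced through that time.

Steps 1–3 describe the levels up to $h$, and are asserted only for times up to $t^\circ$. Step 4 then proves $I(t^\circ)$. Let $E_i^0,L_i^0$ denote the ports at time 0.

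**Step 1: the lane runs and ring $h$ closes.** While $f_{h,2}$ and $f_{h,9}$ rest, Lemma 6 keeps the levels $1,\dots,h-1$ on, and the ports below $h$ remain $E_i^0,L_i^0$. During this period, exactly the first $\min\{t,3n\}$ lane relays follow at time $t$. Level $h$ remains off until one step after its ring closes.

Consider a time $t\le3i$ at which level $h$ is still off, where $i\ge h$. For $j\equiv t,\ t-1,\ t-2$, the quantity

$$j/3+\#\{1\le d\le t:d\equiv j\},\qquad j\in\{1,2,3\},$$

equals $(t+3)/3$, $(t+2)/3$ and $(t+1)/3$, respectively. On and off levels contribute equally to all three $x_{i,j}$. Lemma 5(e) therefore gives (R1) and (R2). If ring $h$ is open, the only relay value that can change in the next step is that of $f_{0,t+1}$. So $x_{i,t-1}$ is unchanged, and (R3) holds.

Apply Lemma 7 to ring $h$ successively at times $0,\dots,3h$. From time $3h$ through time $T$, its exit values are constant. Dropping the level index, they satisfy $X_3>X_2>X_1$, with gaps at least $\theta M_0/4>2\beta$. Lemma 5(c) now gives the following sequence.

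- At time $3h$, states $c_1,c_2$ exit. Staying at $c_1$ is worth at least $X_2-2\beta>X_1$. So at time $3h+1$, state $c_1$ stays, while $c_2,c_3$ exit by Lemma 7.
- At time $3h+1$, states $c_1,c_3$ are held. Staying at $c_2$ is worth at least $X_3-2\beta>X_2$, so $c_2$ switches.
- At time $3h+2$, states $c_1,c_2$ are held. Staying at $c_3$ is worth a strict convex combination of $X_3$ and $L_h+M_h>X_3$, so $c_3$ switches.

Thus ring $h$ first closes at time $T$.

**Step 2: the relays of level $h$ switch.** By Lemma 6(b), ring $h$ remains closed, and $f_{h,d}$ first follows at time $T+d$. Its value then rises by an amount in $[M_h-\tau,M_h+\tau]$.

The ports below $h$ are unchanged through time $T+1$. Hence at time $T+2$, the levels $1,\dots,h-1$ are still on, and the following lane relays form an initial segment. In particular, every following relay at a level $i<h$ has value $L_i+M_i$ at time $T+2$.

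**Step 3: the lower levels reset.** For $0\le i<h$, put $\Lambda_i=w_{h-i}M_h$. Then

$$\tau\le M_i\le\varepsilon\Lambda_i,\qquad \sum_{i<h}\Lambda_i\le2\varepsilon M_h.$$

We claim that at all times from $T+2$ to $T+8$,

$$(1-\varepsilon)\Lambda_i\le E_i-E_i^0\le2\Lambda_i,\qquad 0\le L_i-L_i^0\le48\varepsilon\Lambda_i,\tag{5}$$

$$E_i^0\le V(f_{i,d})\le E_i^0+3\Lambda_i.\tag{6}$$

The lower bounds follow from Step 2 and monotonicity. For the upper bounds, use downward induction on $i$. The switch of $f_{h,2}$ adds at most $(1+\varepsilon)\Lambda_i$ to $E_i$, and $f_{h,9}$ has not yet switched. By (6) at higher levels and (4), the intermediate levels add at most

$$3\sum_{i<k<h}w_{k-i}\Lambda_k\le48\varepsilon\Lambda_i$$

to either port. This gives (5), and Lemma 5(b) then gives (6).

By (5), throughout this time window,

$$E_i-(L_i+M_i)\ge(1-51\varepsilon)\Lambda_i\ge\Lambda_i/2.\tag{7}$$

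Consequently every relay below level $h$ satisfies

$$V(f_{i,d})\le E_i+\tau_d,\qquad Q(f_{i,d},\text{follow})\le E_i+\tau_{d-1}.\tag{8}$$

So resting is strictly better, and resting relays are held.

*Time $T+3$.* A relay that follows at time $T+2$ must gain at least $\alpha\Lambda_i/2$, by (7) and (2). This exceeds the possible rise $48\varepsilon\Lambda_i$ of $L_i$. Its value at time $T+3$ is therefore not $L_i+M_i$, so it must come from a resting relay or an open ring. Hence

$$V(f_{i,d})\ge E_i-1\quad\text{at time }T+3,\text{ for all }i<h\text{ and all }d.\tag{9}$$

*Time $T+4$.* Let $\Delta$ be the largest rise of any $E_i$, $i<h$, from time $T+3$ to time $T+4$. The values $V(f_{k,2})$ with $k\ge h$ do not change. By (8) and (9),

$$\Delta\le2\varepsilon(\Delta+\tau_2+1),$$

so $\Delta\le1$. A relay that follows at both times gains at most $\Delta+\tau_{d-1}+1\le3\tau_{d-1}$. But (2) and (8) require a gain of at least $\alpha(\tau_d-\tau_{d-1})\ge4\tau_{d-1}$.

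Thus all relays below level $h$ rest at time $T+4$, and are held through time $T+9$. By downward induction, their values and the ports $E_i$ are constant on $[T+4,T+9]$. The ports $L_i$ are constant on $[T+4,T+8]$.

*The lower rings.* Fix $1\le i<h$ and a time in $[T+4,T+8]$. By Lemma 5(e), the three exit values differ by at most $\theta M_0$. By (7), all ring values are at most $\max_jX_{i,j}$, and staying is worth at most

$$\max_jX_{i,j}-\eta_i\Lambda_i/2\le\max_jX_{i,j}-50\theta M_0<\min_jX_{i,j}.$$

So exiting is strictly better at all three states. The ring's inputs are constant on $[T+4,T+8]$. If some state stays and none switches, no ring value changes, which contradicts (2). All three states therefore exit by time $T+7$, and are held through time $T+9$.

**Step 4: the higher rings remain open.** Fix $i>h$ with $z_i=0$. We verify (R1)–(R3) at time $t=t^\circ-1$.

Suppose first that $t\le T$. Since $T\le3i$, Step 1 gives (R1) and (R2). The only relay values that can change in the next step are those of $f_{0,t+1}$ and, when $t=T$, of $f_{h,1}$. Both indices are congruent to $t+1$, so (R3) holds.

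Now let $t=T+r$ with $1\le r\le8$. Put $U_j(r)=\sum_{d\le r,\,d\equiv j}u_d$. The bounds (6) hold at all times in $[T,T+9]$, by monotonicity and Step 3. Since time $T$, the levels below $h$ have therefore changed $x_{i,j}$ by at most

$$3n\Lambda_0+21n\sum_{k=1}^{h-1}\Lambda_k\le42\varepsilon nM_h.$$

Level $h$ has changed it by $nM_hU_j(r)$, up to an error of $7n\tau$. The three values $x_{i,j}(T)$ differ by at most $M_0$. Hence there is a constant $C'$, independent of $j$ and $r$, such that

$$\big|x_{i,j}(T+r)-C'-nM_hU_j(r)\big|\le50\varepsilon nM_h\qquad(1\le r\le9).\tag{10}$$

The weights $u_d$ were chosen so that $U_r(r)=\min\{r,7\}$ for $0\le r\le9$. It follows that

$$U_r(r)-U_{r-1}(r)=1\quad(1\le r\le7),\qquad U_{r-1}(r)-U_{r-2}(r)=1\quad(2\le r\le8).$$

For $1\le r\le7$, equation (10) gives $g\ge nM_h/2$, which proves (R1). Since $U_{r-1}(r+1)=U_{r-1}(r)$, the rise in (R3) is at most $100\varepsilon nM_h<\alpha g/2$. For $2\le r\le8$, equation (10) also proves (R2). Two cases remain.

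- For $r=1$, (R2) compares $x_{i,3}$ with $x_{i,2}$. Neither has changed since time $T$, when their difference was at least $M_0/4$.
- For $r=8$, all levels below $h$ are off and $U_2(8)=U_1(8)=7$. Lemma 5(e) gives $x_{i,2}-x_{i,1}\ge M_0/4$, which is (R1). The only relay value that changes in the next step is that of $f_{h,9}$, so $x_{i,1}$ is unchanged and (R3) holds.

Lemma 7 now gives $I(t^\circ)$, completing the induction.

At time $T+9$, level $h$ is on, all lower levels are off, and all lower ring states exit. Higher levels have their original status. Since $T+9\equiv0$, statement $I(T+9)$ supplies the required exits at their open rings. The policy represents $z+1$. ∎

### A.5 Proofs of the main results

**Proof of Theorem 1.** The policy $\pi_0$ represents 0. By Lemma 8, each increment takes at least 15 deployments. Ring $n$ first closes $3n+3$ deployments after the counter reaches $2^{n-1}-1$. It is therefore open at all times before

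$$15(2^{n-1}-1)+3n+3>2^n.$$

Since $E_n=L_n=0$, Lemma 5(b) bounds the start value by 1 during this period. Closing ring $n$ gives start value $M_n$.

Apply Lemma 4 with $H=2K$. Then $\rho(\pi_t)\le1/M_0\le1$ for $t\le2^n$, whereas $\rho(\pi^*)\ge M_n/M_0=\varepsilon^{-2n}\ge2^n$. There are $3n+12n+1$ states, and

$$H=4\cdot10^4\,n^2M_0\,\varepsilon^{-4n}\le(2/\alpha)^{Cn}$$

for an absolute constant $C$. ∎

**Proof of Corollary 2.** Let $\mathcal T$ be the Bellman optimality operator. Condition (2) says that

$$V^{\pi_{t+1}}\ge(1-\alpha)V^{\pi_t}+\alpha\mathcal TV^{\pi_t}.$$

Each update thus multiplies $\|V^*-V^{\pi_t}\|_\infty$ by at most $1-\alpha/H$. It also strictly raises some value unless $\pi_t$ is optimal, so no suboptimal policy repeats. Hence $D_\alpha(S,H)\le\min\{2^S,\lceil2H/\alpha\rceil\}$.

For the lower bound, take the largest $n$ with $15n+1\le S$ and $(2/\alpha)^{Cn}\le H$. Apply Lemma 4 with the given horizon, and pad with absorbing states. The initial gap is at most $2M_n/M_0$. For $t\le2^n$, the gap at the start state is at least $(M_n-1)/M_0$, which is more than a quarter of that. So $D_\alpha(S,H)>2^n$. ∎

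**Proof of Proposition 3.** By (3), every suboptimal $\pi$ has a state $s$ with $A^\pi(s,\pi^*(s))>0$.

In (a), such a state switches to $\pi^*(s)$ and never switches back. This can happen at most $S$ times. Condition (1) holds by construction, and values are monotone by (3).

In (b), let $F_t$ be the set of pairs approved under $\pi_0,\dots,\pi_t$. It contains the greedy policy for $\pi_t$, so the update satisfies (2) with $\alpha=1$. If $\pi_0$ is suboptimal, then $F_0$ contains a pair $(s,\pi^*(s))$. If $\pi_{t+1}$ is suboptimal, some pair $(s,\pi^*(s))$ has positive advantage under it. This pair is outside $F_t$, because $\pi_{t+1}$ is optimal within $F_t$, and it belongs to $F_{t+1}$. There are only $S$ such pairs, so $\pi_S$ is optimal. ∎
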